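# A behavioural derivation of random sets and of random set independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lower probabilities that a multi-valued mapping induces from a precise probability are completely monotone, a property that coherence does not require. We derive it from the way in which variables are combined. We call variables *independent* if replacing a randomised multi-valued report on one of them by a report with the same lower probabilities leaves the joint lower probabilities unchanged. We call them *separable* if they satisfy a weaker form of this condition, which every precise probability satisfies. We prove that for any number of separable variables, under any monotone joint model, the violations of $k$-monotonicity by the marginals add up to at most $5k2^k$. It follows that a separable lower probability on the finite-dimensional events of a stationary or infinitely exchangeable sequence is induced by a precise process of random sets. It also follows that a coherent lower prevision has arbitrarily many independent copies exactly when it is induced by a random set. Finally, on finite spaces, belief functions are the only class of capacities that contains the probabilities and is closed under multi-valued mappings and under an associative product that commutes with these mappings and extends the product of probabilities.

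*Keywords:* Belief function, coherence, complete monotonicity, exchangeability, independence, lower prevision, multi-valued mapping, random set.

*AMS Classification:* 68T37, 60A05, 60G09, 28E10.

## 1 Introduction

A multi-valued mapping carries a precise probability on one space to a completely monotone lower probability on another ([7], [16]). Miranda, de Cooman and Couso ([14]) gave this construction a behavioural reading: the mapping is a vacuous conditional lower prevision, and the induced model is a natural extension. In their account, the mapping and the model on the initial space are given in advance. Coherence alone does not say why a subject's betting rates should have this form (see [18, Section 5.13]). At the end of their paper, they ask how independence should be defined for multi-valued mappings, and what the existing definitions mean in terms of behaviour.

We consider two questions: (i) which condition on a subject's betting rates expresses random set independence, without reference to an initial space; and (ii) can such a condition force his model to come from a random set in the first place?

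Our answer to (i) is a substitution principle. If the subject gives the same lower probabilities to two reports on one variable, then he should also treat them alike in bets that involve the other variables. We call this *independence*. If it is required only for reports that no marginal model can tell apart, we speak of *separability*. Both conditions consist of equalities, and neither says anything about a single variable.

Our answer to (ii) rests on the inequality

$$\sum_{i=1}^n\delta_k(\underline P_i)\le 5k2^k .$$

Here the $\underline P_i$ are the marginals of any monotone separable joint model, and $\delta_k$ is the largest violation of $k$-monotonicity (Theorem 5). The bound depends neither on $n$ nor on the spaces. It has three consequences.

- A monotone separable model for a stationary or infinitely exchangeable sequence is induced, on the events that depend on finitely many variables, by a unique precise process of random sets with the same symmetry (Theorem 6). This gives a de Finetti theorem in which complete monotonicity is a conclusion (Corollary 7).
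- A coherent lower prevision has $n$ independent copies for every $n$ if and only if a multi-valued mapping induces it from a linear prevision (Theorem 8).
- On finite spaces, three structural axioms for a product of monotone set functions single out both the belief functions and the random set product (Theorem 9).

These results concern independence in the sense just described. Strong and epistemic products exist for arbitrary coherent marginals on finite spaces ([5], [6]), but in general they do not obey the substitution principle.

The closest earlier work starts from complete monotonicity. Random set independence is analysed in terms of the underlying sampling mechanism in [4] and [5]. Hendon et al. ([11]) study it as a product of belief functions, Ghirardato ([10]) characterises it among belief functions by a Fubini property, and Wilson ([19]) gives assumptions that lead to Dempster's rule. Epstein and Seo ([9]) prove a de Finetti theorem for preferences that are assumed to be represented by a belief function. It is known that the product formula can fail to be monotone for other capacities, and Denneberg ([8]) proposes a different extension to them. Jaffray ([12]) and Kerkvliet and Meester ([13]) do derive complete monotonicity, but from strengthened coherence conditions for a single variable. We know of no earlier derivation from independence or symmetry.

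Section 2 collects the notions we need, and Section 3 introduces the substitution principle. The inequality is proved in Section 4 and applied in Section 5. Section 6 gives examples that mark the limits of these results.

## 2 Basic notions

### 2.1 Capacities and lower previsions

A *space* is a non-empty set $\Omega$ with a field of subsets, called *events*. In a finite space every subset is an event. A *capacity* is a monotone function $\underline P$ on the events with $\underline P(\emptyset)=0$ and $\underline P(\Omega)=1$. A *probability* is a finitely additive capacity. We write $\mathbf 1[\cdot]$ for the truth value of a statement.

A lower prevision on the set $\mathscr L(\Omega)$ of all gambles (bounded real functions) is *coherent* if it is superadditive, positively homogeneous and satisfies $\underline P(X)\ge\inf X$. It is then monotone, commutes with the addition of constants and is continuous in the supremum norm. Its restriction to events is a capacity. An additive coherent lower prevision is called *linear*. See [18] for details.

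Given $k\ge2$ and events $E_1,\dots,E_k$, put $E_\emptyset=\bigcup_jE_j$ and $E_J=\bigcap_{j\in J}E_j$ for non-empty $J\subseteq\{1,\dots,k\}$. Define

$$D(\underline P;E_1,\dots,E_k)=\sum_{J\subseteq\{1,\dots,k\}}(-1)^{|J|}\underline P(E_J).$$

The *defect* $\delta_k(\underline P)\ge0$ is the supremum of $-D$ over all choices of events. The capacity is *$k$-monotone* if $\delta_k(\underline P)=0$, and *completely monotone* if this holds for all $k$. Every 2-monotone capacity is a coherent lower probability.

### 2.2 Möbius inversion

For non-empty $A$, let $\underline V_A(C)=\mathbf 1[A\subseteq C]$ be the vacuous capacity relative to $A$. On a finite space, every capacity can be written uniquely as $\underline P=\sum_{A\neq\emptyset}m(A)\underline V_A$. The coefficients $m(A)$ form its *Möbius inverse*, and they add up to one. We have $D=\sum_Am(A)\chi(A)$, where

$$\chi(A)=\sum_J(-1)^{|J|}\mathbf 1[A\subseteq E_J]=\mathbf 1[A\subseteq E_\emptyset]\prod_{j=1}^k\mathbf 1[A\not\subseteq E_j].\tag{1}$$

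If the $E_j$ are obtained by removing one point from a set $A$ with $k$ elements, then $D=m(A)$. Hence $\underline P$ is completely monotone exactly when $m\ge0$ (see [3]), in which case it is called a *belief function*.

Let $m^+$ and $m^-$ be the positive and negative parts of $m$, and let $\nu=\sum_Am^-(A)$. Normalising $m^+$ and $m^-$ gives belief functions $\underline B_+$ and $\underline B_-$ (the latter is arbitrary if $\nu=0$) such that

$$\underline B_+=\frac1{1+\nu}\,\underline P+\frac\nu{1+\nu}\,\underline B_-.\tag{2}$$

### 2.3 Multi-valued mappings and products

A multi-valued mapping $\Gamma$ from $\Lambda$ to $\Omega$ is assumed to have non-empty values. We also assume that the lower inverse $C_*=\{\lambda\colon\Gamma(\lambda)\subseteq C\}$ of every event $C$ is an event. The *image* of a capacity $\underline P$ on $\Lambda$ is $\Gamma\underline P(C)=\underline P(C_*)$. Ordinary maps are a special case.

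On finite spaces, taking the image moves the Möbius mass of $A$ to $\Gamma(A)=\bigcup_{\lambda\in A}\Gamma(\lambda)$, and the belief functions are precisely the images of probabilities.

For a gamble $X$, let $X_\circ(\lambda)=\inf_{\omega\in\Gamma(\lambda)}X(\omega)$. A lower prevision is *induced by a random set* if it has the form $X\mapsto P(X_\circ)$ for some $\Gamma$ and some linear prevision $P$ on $\mathscr L(\Lambda)$. This is Eq. (8) of [14] with a precise initial model.

The events of a product of spaces are the finite unions of rectangles that restrict finitely many coordinates, each to an event. Any finite number of them is determined by finitely many coordinates and a finite partition of each. If we restrict a capacity to the events so determined, and regard the cells as points, we obtain a *finite coarsening* of it.

The *Möbius product* of capacities $\underline P_i$ on finite spaces, with Möbius inverses $m_i$, is the set function

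$$(\underline P_1\boxtimes\dots\boxtimes\underline P_n)(C)=\sum_{A_1\times\dots\times A_n\subseteq C}m_1(A_1)\cdots m_n(A_n).$$

For belief functions, it is the joint model under *random set independence*. The operation $\boxtimes$ is associative, affine in each factor, and commutes with multi-valued mappings applied to the factors. Its result need not be monotone.

## 3 A behavioural account of independence

Consider variables $O_1,\dots,O_n$ with values in spaces $\Omega_1,\dots,\Omega_n$. A subject's supremum betting rates are given by a capacity $\underline Q$ on the product, with marginals $\underline P_i$. We write $\Omega_{-i}$ for the product of all spaces but the $i$-th, and $x=(x_i,x_{-i})$.

### 3.1 Reports and their substitution

A *report* $K$ on $O_i$, with values in a finite set $Z$, consists of finitely many multi-valued mappings $\Gamma_s$ from $\Omega_i$ to $Z$, and probabilities $p_s$ that add up to one. A lottery first selects $s$. All that is then known about the reported value is that it belongs to $\Gamma_s(O_i)$.

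Applying the reasoning of [14] for each $s$, and averaging over the lottery, we find the capacity $K\underline P_i=\sum_sp_s\Gamma_s\underline P_i$ for the reported value. The joint model for the reported value and the remaining variables is

$$K\underline Q(C)=\sum_sp_s\,\underline Q\bigl(\{x\colon\Gamma_s(x_i)\times\{x_{-i}\}\subseteq C\}\bigr),$$

for events $C$ of $Z\times\Omega_{-i}$.

**Definition 1.** The variables are *independent* under $\underline Q$ if, for every $i$ and all reports $K$ and $K'$ on $O_i$ with values in the same set,

$$K\underline P_i=K'\underline P_i\quad\Longrightarrow\quad K\underline Q=K'\underline Q .$$

They are *separable*, and we also call $\underline Q$ separable, if $K\underline Q=K'\underline Q$ whenever $K\underline P=K'\underline P$ for *every* capacity $\underline P$ on $\Omega_i$.

Independence clearly implies separability. Both properties pass to finite coarsenings, because a report on the cell containing $O_i$ is a report on $O_i$.

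### 3.2 What does the principle amount to?

Call two events $E$ and $F$ *separated at $i$* if $(y_i,x_{-i})\notin E\cup F$ for all $x\in E\setminus F$ and $y\in F\setminus E$. Nested events are an example.

**Proposition 1.** *The following statements are equivalent:*

*(i) $\underline Q$ is separable;*

*(ii) $\underline Q(E\cup F)+\underline Q(E\cap F)=\underline Q(E)+\underline Q(F)$ whenever $E$ and $F$ are separated at some $i$;*

*(iii) the Möbius inverse of every finite coarsening of $\underline Q$ vanishes outside the rectangles.*

*Proof.* Assume (i), and let $E$ and $F$ be separated at $i$. By coarsening, we may take the spaces to be finite. If a set $A\times U\subseteq\Omega_i\times\Omega_{-i}$ is included in $E\cup F$, then it is included in $E$ or in $F$. Indeed, it would otherwise contain some $x\in E\setminus F$ and $y\in F\setminus E$, and with them $(y_i,x_{-i})$. So the function $H\mapsto\mathbf 1[A\times U\subseteq H]$ satisfies the equality in (ii).

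Let $Z=\Omega_{-i}\cup\{*\}$, where $*$ is a new point, and for any event $H$ define

$$\Gamma_H(a)=\{*\}\cup\{u\in\Omega_{-i}\colon(a,u)\notin H\},\qquad a\in\Omega_i .$$

Let $K$ choose between $\Gamma_{E\cup F}$ and $\Gamma_{E\cap F}$ with a fair coin, and $K'$ between $\Gamma_E$ and $\Gamma_F$. For non-empty $A$, we have $\Gamma_H(A)\subseteq W$ if and only if $*\in W$ and $A\times(\Omega_{-i}\setminus W)\subseteq H$. Hence $K\underline V_A=K'\underline V_A$ for all $A$, and by linearity $K\underline P=K'\underline P$ for all $\underline P$. It follows that $K\underline Q(C)=K'\underline Q(C)$ for $C=\{(z,u)\colon z\ne u\}$. Since $\Gamma_H(x_i)\times\{x_{-i}\}\subseteq C$ exactly when $x\in H$, this is the equality in (ii).

Next, assume (ii), and consider a finite coarsening with Möbius inverse $\mu$. If a non-empty set $C$ is not a rectangle, then there are $i$ and $x,y\in C$ with $(y_i,x_{-i})\notin C$. Necessarily $x\neq y$, and Möbius inversion gives

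$$\mu(C)=\sum_{H\subseteq C\setminus\{x,y\}}(-1)^{|C\setminus H|}\bigl[\underline Q(H\cup\{x,y\})-\underline Q(H\cup\{x\})-\underline Q(H\cup\{y\})+\underline Q(H)\bigr].$$

Each bracket vanishes, because $H\cup\{x\}$ and $H\cup\{y\}$ are separated at $i$. This proves (iii).

Finally, assume (iii). Given reports $K$, $K'$ and an event $C$, take a finite coarsening that determines $C$ and the mappings in both reports. Writing its rectangles as $R=A_i\times R_{-i}$, we find that

$$K\underline Q(C)=\sum_R\mu(R)\;K\underline V_{A_i}\bigl(\{z\colon\{z\}\times R_{-i}\subseteq C\}\bigr),\tag{3}$$

and likewise for $K'$. This yields (i). □

If the spaces are finite, it suffices to check (iii) for $\underline Q$ itself, since coarsening maps rectangles to rectangles.

**Proposition 2.** *The following statements are equivalent:*

*(i) the variables are independent under $\underline Q$;*

*(ii) $\underline Q$ is separable, and $\underline Q(A_1\times\dots\times A_n)=\prod_i\underline P_i(A_i)$ for all events $A_i$;*

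*(iii) every finite coarsening of $\underline Q$ is the Möbius product of its marginals.*

*Proof.* Assume (i), and take the spaces to be finite. Fix $i$, and let $m_i$ and $\nu$ belong to $\underline P_i$ as in Section 2.2. We define two reports with values in $\Omega_i$. The report $K$ uses $a\mapsto\{a\}$ with probability $1/(1+\nu)$, and the constant mapping $a\mapsto A$ with probability $m_i^-(A)/(1+\nu)$. The report $K'$ uses $a\mapsto A$ with probability $m_i^+(A)/(1+\nu)$.

By Eq. (2), $K\underline P_i=K'\underline P_i$. So $K\underline Q=K'\underline Q$, which rearranges to

$$\underline Q(C)=\sum_Am_i(A)\,\underline Q\bigl(\{x\colon A\times\{x_{-i}\}\subseteq C\}\bigr).$$

Applying this for $i=1,\dots,n$ in turn gives (iii).

If (iii) holds, we can carry out the sum over $A_i$ in Eq. (3). The result depends on $K$ only through $K\underline P_i$, whence (i).

That (iii) implies (ii) is immediate. For the converse, a Möbius inverse that vanishes outside the rectangles is determined, by induction on their size, by the values of the set function on rectangles. □

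**Important Remark 1.** Every probability is separable, and for probabilities Definition 1 gives stochastic independence. For belief functions it gives random set independence.

The definition does not presuppose complete monotonicity. If $\underline P$ is any coherent lower probability and $\underline B$ is a belief function, both on finite spaces, then $\underline P\boxtimes\underline B$ is a convex mixture of images of $\underline P$. It is therefore coherent ([14, Theorem 1]), and it makes the two variables independent. ♦

## 4 The basic inequality

We shall count the marginal violations by a statistic $N$, whose distribution under the Möbius inverse is a signed measure. Monotonicity of the joint model will show that this measure becomes non-negative after convolution with a kernel that does not depend on $n$. This in turn bounds its mean from below.

A *coverage function* on a finite set is a non-negative linear combination of functions $R\mapsto\mathbf 1[R\cap T\ne\emptyset]$. The first lemma is a version for coverage functions of a fact that Sundberg and Wagner ([17]) established for additive ones.

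**Lemma 3.** *Let $\underline Q$ be a capacity on a finite space, with Möbius inverse $\mu$. Let $f$ and $g$ be coverage functions, with $g(R)>0$ whenever $\mu(R)\ne0$. Then*

$$\sum_{R\colon\mu(R)\neq0}\mu(R)\frac{f(R)}{g(R)}\ge0 .$$

*Proof.* By linearity we may assume that $f(R)=\mathbf 1[R\cap T\ne\emptyset]$. Write $g(R)=\sum_l\gamma_l\mathbf 1[R\cap T_l\ne\emptyset]$. For $t>0$, select each $T_l$ independently with probability $1-e^{-t\gamma_l}$, and let $F$ be the union of the selected sets. A given $R$ is disjoint from $F$ with probability $e^{-tg(R)}$. By monotonicity,

$$0\le\mathbb E\bigl[\underline Q(F^c)-\underline Q(F^c\setminus T)\bigr]=\sum_R\mu(R)f(R)e^{-tg(R)} .$$

Now integrate over $t\in(0,\infty)$. □

**Lemma 4.** *Let $w$ be a finitely supported real function on the non-negative integers with $\sum_lw(l)=1$, and let $0<\eta\le1$. Assume that*

$$\sum_l\frac{w(l)}{\cosh(\eta(t-l)/2)}\ge0\qquad\text{for all real }t.\tag{4}$$

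*Then $\sum_llw(l)\ge-L(1+\log L)$, where $L=\pi^2/(2\eta)$.*

*Proof.* The function $t\mapsto\eta/(2\pi\cosh(\eta t/2))$ is a probability density, with characteristic function $1/\cosh(\pi\tau/\eta)$. By Eq. (4), its convolution with $w$ is again a probability density, so its characteristic function has modulus at most one. For the polynomial $G(z)=\sum_lw(l)z^l$, this means that

$$|G(e^{i\tau})|\le\cosh(\pi\tau/\eta)\qquad\text{for all real }\tau .$$

Let $0<r<1$. For $|\tau|\le\pi$ we have $|e^{i\tau}-r|^2\ge4r\sin^2(\tau/2)\ge4r\tau^2/\pi^2$. Since $\log|G|$ is subharmonic,

$$\log|G(r)|\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-r^2}{|e^{i\tau}-r|^2}\log\cosh\frac{\pi\tau}\eta\,\mathrm d\tau\le\frac{\pi(1-r^2)}{4r}\int_0^\pi\frac{\log\cosh(\pi\tau/\eta)}{\tau^2}\,\mathrm d\tau .$$

Divide by $1-r$ and let $r$ increase to $1$. Since $G(1)=1$, the substitution $u=\pi\tau/\eta$ gives

$$-G'(1)\le L\int_0^{2L}\frac{\log\cosh u}{u^2}\,\mathrm du\le L(1+\log L).$$

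In the last step we used $\log\cosh u\le u^2/2$ on $[0,2]$ and $\log\cosh u\le u$ on $[2,2L]$. □

**Theorem 5.** *Let $\underline Q$ be a separable capacity on $\Omega_1\times\dots\times\Omega_n$, with marginals $\underline P_1,\dots,\underline P_n$. Then for every $k\ge2$,*

$$\sum_{i=1}^n\delta_k(\underline P_i)\le5k2^k .$$

*Proof.* Choose events $E_{i,1},\dots,E_{i,k}$ in each $\Omega_i$, and let $D_i=D(\underline P_i;E_{i,1},\dots,E_{i,k})$. We must show that $\sum_iD_i\ge-5k2^k$. By coarsening, we may take the spaces to be finite. By Proposition 1, the Möbius inverse $\mu$ of $\underline Q$ is then concentrated on rectangles $R=A_1\times\dots\times A_n$.

Define $E_{i,J}$ and $\chi_i$ as in Section 2, and put

$$N(R)=\sum_{i=1}^n\chi_i(A_i),\qquad w(l)=\sum_{R\colon N(R)=l}\mu(R).$$

By Eq. (1), $N$ takes non-negative integer values. Since $\underline P_i(E)=\sum_R\mu(R)\mathbf 1[A_i\subseteq E]$, we have

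$$\sum_lw(l)=1\qquad\text{and}\qquad\sum_llw(l)=\sum_{i=1}^nD_i .$$

For $|\varepsilon|\le1$ and non-empty $A\subseteq\Omega_i$, define

$$c_{i,\varepsilon}(A)=1+\sum_{J\subseteq\{1,\dots,k\}}\bigl(1-\varepsilon(-1)^{|J|}\bigr)\mathbf 1[A\cap E_{i,J}^c\ne\emptyset].$$

This is a strictly positive coverage function, the constant term being $\mathbf 1[A\cap\Omega_i\neq\emptyset]$. From $\sum_J(-1)^{|J|}=0$ and Eq. (1) we get $c_{i,\varepsilon}=c_{i,0}+\varepsilon\chi_i$. If $\chi_i(A)=1$, then $A$ is included in $E_{i,\emptyset}$ and in no other $E_{i,J}$, so $c_{i,0}(A)=2^k$. Consequently,

$$h_\varepsilon(R):=\prod_{i=1}^nc_{i,\varepsilon}(A_i)=h_0(R)\,(1+\varepsilon2^{-k})^{N(R)} .$$

A rectangle $R$ meets $T_1\times\dots\times T_n$ exactly when each $A_i$ meets $T_i$. Expanding the product, we see that $h_\varepsilon$ agrees on rectangles with a coverage function on the product space.

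Let $a_\pm=1\pm2^{-k}$ and $\eta=\log(a_+/a_-)$, so that $2^{1-k}\le\eta\le1$. Choose $\varepsilon_0\in[-1,1]$ with $1+\varepsilon_02^{-k}=\sqrt{a_+a_-}$. For real $t$, apply Lemma 3 to

$$f=h_{\varepsilon_0}\qquad\text{and}\qquad g=e^{-\eta t/2}h_1+e^{\eta t/2}h_{-1}.$$

On rectangles we have $g(R)/f(R)=2\cosh(\eta(t-N(R))/2)$, so the conclusion of that lemma is Eq. (4). Lemma 4 now applies, with $L\le\pi^22^{k-2}<\frac52\,2^k$. Since $1+\log\frac52+k\log2\le2k$ for $k\ge2$, we obtain $\sum_iD_i\ge-5k2^k$. □

## 5 Applications

### 5.1 Recovering the multi-valued mapping

Fix a space $\Omega$. Let $\Lambda$ be the set of its non-empty events, with the field generated by the sets $\{S\in\Lambda\colon S\subseteq A\}$, where $A$ is an event of $\Omega$. For an index set $I$, consider the multi-valued mapping from $\Lambda^I$ to $\Omega^I$ given by

$$\Gamma\bigl((S_i)_{i\in I}\bigr)=\prod_{i\in I}S_i .$$

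We call a capacity on $\Omega^I$ separable if all its finite-dimensional marginals are.

Let $\mathcal G$ be a group of permutations of $I$. The main examples are the shifts of $\mathbb Z^d$ (stationarity) and the finite permutations of $\mathbb N$ (exchangeability).

**Theorem 6.** *Assume that every orbit of $\mathcal G$ is infinite. A capacity $\underline Q$ on $\Omega^I$ is $\mathcal G$-invariant and separable if and only if there is a $\mathcal G$-invariant probability $P$ on $\Lambda^I$ such that*

$$\underline Q(C)=P(C_*)\qquad\text{for all events }C .$$

*This $P$ is unique. In particular, such a $\underline Q$ is completely monotone, and therefore coherent.*

*Proof.* For a finite partition $\mathscr B$ of $\Omega$ into events, let $[S]$ be the set of cells that $S\in\Lambda$ meets. The fibres of $S\mapsto[S]$ are events of $\Lambda$, and every non-empty set of cells occurs as a value. Every event of $\Lambda^I$ is determined by $([S_j])_{j\in J}$, for some finite $J\subseteq I$ and some $\mathscr B$.

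Let $\underline Q_{J,\mathscr B}$ be the corresponding finite coarsening of $\underline Q$. If $C$ is one of its events, then $C_*$ is the event that the rectangle $\prod_{j\in J}[S_j]$ is included in $C$. So $\underline Q(C)=P(C_*)$ holds for all these $C$ exactly when the distribution of this rectangle under $P$ is the Möbius inverse of $\underline Q_{J,\mathscr B}$. Together with Proposition 1, this proves the 'if' part and uniqueness.

Conversely, let $\underline Q$ be invariant and separable, and fix $J$ and $\mathscr B$. We use Neumann's lemma ([15]): if all orbits are infinite, any finite set can be moved off any other finite set by an element of the group. It provides, for every $n$, pairwise disjoint translates $g_1J,\dots,g_nJ$.

Coarsen $\underline Q$ to the union of these blocks and the partition $\mathscr B$, and regard each block as a single variable. The Möbius inverse is concentrated on rectangles, and each of these is also a product of subsets of the blocks. So the $n$ block variables are separable. By invariance, each has the marginal $\underline Q_{J,\mathscr B}$. Theorem 5 gives

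$$n\,\delta_k(\underline Q_{J,\mathscr B})\le5k2^k\qquad\text{for all $n$ and $k$}.$$

Hence $\underline Q_{J,\mathscr B}$ is completely monotone. Its Möbius inverse is therefore a probability on rectangles, which we take as the distribution of $([S_j])_{j\in J}$.

By the uniqueness noted above, these distributions agree when $J$ is enlarged or $\mathscr B$ is refined. They define a probability $P$ on $\Lambda^I$ that induces $\underline Q$. Its invariance also follows from uniqueness. □

Let $\mathfrak B$ be the set of completely monotone capacities on $\Omega$. It is compact in the topology of pointwise convergence. For $\underline B\in\mathfrak B$, let $\underline B^\infty$ be the capacity on $\Omega^{\mathbb N}$ whose finite coarsenings are the Möbius products of the coarsenings of $\underline B$.

**Corollary 7.** *A capacity $\underline Q$ on $\Omega^{\mathbb N}$ is separable and invariant under finite permutations if and only if there is a Radon probability measure $\rho$ on $\mathfrak B$ such that*

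$$\underline Q(C)=\int_{\mathfrak B}\underline B^\infty(C)\,\mathrm d\rho(\underline B)\qquad\text{for all events }C .$$

*This $\rho$ is unique.*

*Proof.* The 'if' part follows from Proposition 1. Conversely, take $P$ from Theorem 6. For each partition $\mathscr B$, the sequence $([S_i])_i$ is exchangeable and takes finitely many values. De Finetti's theorem yields a unique probability measure $\rho_{\mathscr B}$ on the simplex $\mathfrak B_{\mathscr B}$ of belief functions on $\mathscr B$ that represents $\underline Q$ on the events determined by $\mathscr B$. By uniqueness, these measures are consistent under refinement.

The restriction maps $\mathfrak B\to\mathfrak B_{\mathscr B}$ are onto. By the Stone–Weierstrass theorem, the continuous functions that factor through one of them are dense among all continuous functions on $\mathfrak B$. The Riesz representation theorem therefore gives a unique $\rho$ with the marginals $\rho_{\mathscr B}$. □

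**Technical Remark 1.** Epstein and Seo ([9]) obtain this form of representation from symmetry and an axiom that they call weak orthogonal independence. They work with compact metric spaces and all Borel events, and assume that $\underline Q$ is a belief function. Corollary 7 concerns only the events of the product field, but it assumes neither continuity nor any inequality beyond monotonicity. ♦

### 5.2 Lower previsions that can be repeated

In this subsection, every subset of $\Omega$ is an event. We say that a coherent lower prevision $\underline P$ on $\mathscr L(\Omega)$ *has $n$ independent copies* if there is a coherent lower prevision $\underline Q_n$ on $\mathscr L(\Omega^n)$ whose marginals all equal $\underline P$, and whose restriction to events makes the $n$ variables independent. Although this independence only concerns events, it turns out to determine $\underline P$ on all gambles.

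**Theorem 8.** *A coherent lower prevision $\underline P$ on $\mathscr L(\Omega)$ has $n$ independent copies for every $n$ if and only if it is induced by a random set.*

*Proof.* Let $\underline P(X)=P(X_\circ)$ for some linear prevision $P$ and some $\Gamma$. Let $P^n$ be the linear prevision on $\mathscr L(\Lambda^n)$ obtained by applying $P$ to one coordinate after another. Then

$$\underline Q_n(X)=P^n\Bigl(\inf\nolimits_{\Gamma(\lambda_1)\times\dots\times\Gamma(\lambda_n)}X\Bigr)$$

is coherent and has the marginals $\underline P$. Its finite coarsenings are Möbius products, so Proposition 2 applies.

Conversely, assume that $\underline Q_n$ exists for all $n$. By Theorem 5, the restriction of $\underline P$ to events is completely monotone. The construction in the proof of Theorem 6, with a single index, then gives a probability $P$ on the space $\Lambda$ of Section 5.1 such that $P(A_*)=\underline P(A)$ for all $A$. Extend $P$ to a linear prevision on $\mathscr L(\Lambda)$.

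Let $X$ be a gamble with finitely many values, and put $a=P(X_\circ)$. Write $X=x_0+\sum_jx_jI_{F_j}$, with $x_j\ge0$ for $j\geq1$ and nested events $F_j$. Then $X_\circ=x_0+\sum_jx_jI_{F_{j*}}$, and coherence gives

$$\underline P(X)\ge x_0+\sum_jx_j\underline P(F_j)=a .$$

For the reverse inequality, fix $\varepsilon>0$. Let $Y_n=\frac1n\sum_iX(O_i)$ and $C_n=\{Y_n>a+\varepsilon\}$. Coarsen each variable by the values of $X$. By Proposition 2, $\underline Q_n(C_n)$ is the probability that $\frac1n\sum_i\min_{A_i}X>a+\varepsilon$, where the $A_i$ are drawn independently from the Möbius inverse of the coarsened marginal. These minima have mean $a$, so $\underline Q_n(C_n)\to0$ by the weak law of large numbers.

With $M=\sup X-\inf X$, we have $Y_n\le a+\varepsilon+MI_{C_n}$. By coherence,

$$\underline P(X)=\frac1n\sum_{i=1}^n\underline Q_n(X(O_i))\le\underline Q_n(Y_n)\le a+\varepsilon+M\underline Q_n(C_n).$$

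Hence $\underline P(X)=P(X_\circ)$. Both sides are continuous in the supremum norm, so the equality extends to all gambles. □

### 5.3 Which classes of models admit a product?

Definition 1 involves averaging over a lottery. For a general rule that forms products, this need not be postulated.

**Definition 2.** A *calculus* is a class $\mathscr C$ of capacities on finite spaces, with an operation that assigns to $\underline P\in\mathscr C$ on $\Omega$ and $\underline Q\in\mathscr C$ on $\Omega'$ a member $\underline P\otimes\underline Q$ of $\mathscr C$ on $\Omega\times\Omega'$, such that:

- **C1.** $\mathscr C$ contains all probabilities, and for these $\otimes$ is the usual product;
- **C2.** $\mathscr C$ is closed under multi-valued mappings, and $\Gamma\underline P\otimes\Delta\underline Q=(\Gamma\times\Delta)(\underline P\otimes\underline Q)$, where $(\Gamma\times\Delta)(\lambda,\lambda')=\Gamma(\lambda)\times\Delta(\lambda')$;
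- **C3.** $\otimes$ is associative.

Axiom C2 says that it does not matter whether we apply multi-valued mappings before or after combining the models. We do not assume that $\otimes$ is commutative, continuous, affine or order preserving, nor that the members of $\mathscr C$ are coherent.

**Theorem 9.** *There is exactly one calculus: the belief functions with the Möbius product.*

*Proof.* By Section 2.3, this is a calculus. Consider any calculus. By C1 and C2, it contains the belief functions, and on these $\otimes=\boxtimes$. Reversing the order of the factors gives another calculus, so each statement below also holds with the factors interchanged.

We first show that, for a probability $p=(p_0,p_1)$ on $\{0,1\}$, a member $\underline Q$ of $\mathscr C$ on $\Omega$, and a set $C\subseteq\{0,1\}\times\Omega$ with sections $C_0$ and $C_1$,

$$(p\otimes\underline Q)(C)=p_0\underline Q(C_0)+p_1\underline Q(C_1).\tag{5}$$

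Suppose for the moment that $C_0\cap C_1=\emptyset$ and $\underline Q(C_0)+\underline Q(C_1)\le1$. Let $\Gamma(\omega)=\{y\in\{0,1\}\colon\omega\notin C_y\}$, which is non-empty. Then $\Gamma\underline Q(\{1\})=\underline Q(C_0)$ and $\Gamma\underline Q(\{0\})=\underline Q(C_1)$, so $\Gamma\underline Q$ is a belief function. The set $C$ is the lower inverse of $H=\{(0,1),(1,0)\}$ under $\mathrm{id}\times\Gamma$. By C2, $(p\otimes\underline Q)(C)=(p\boxtimes\Gamma\underline Q)(H)$, which is Eq. (5) in this special case.

For general $C$, let $\underline R=p\otimes\underline Q$, and let $u$ be the uniform probability on $\{0,1\}$. The special case gives $\underline R(\{y\}\times C_y)=p_y\underline Q(C_y)$, and these two numbers add up to at most one. We may therefore apply the special case to $u\otimes\underline R$ and the sets

$$C'=\{(s,y,\omega)\colon s=y,\ \omega\in C_y\}\qquad\text{and}\qquad C''=\{0\}\times C .$$

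This gives

$$(u\otimes\underline R)(C')=\tfrac12\bigl[p_0\underline Q(C_0)+p_1\underline Q(C_1)\bigr]\qquad\text{and}\qquad(u\otimes\underline R)(C'')=\tfrac12\underline R(C).$$

Define maps $\varphi$ and $\psi$ from $\{0,1\}^2$ to $\{0,1,*\}$ by $\varphi(s,y)=y$ if $s=y$, and $\psi(s,y)=y$ if $s=0$, with the value $*$ otherwise. They send $u\otimes p$ to the same probability. The sets $C'$ and $C''$ are the inverse images of $C$ under $\varphi\times\mathrm{id}$ and $\psi\times\mathrm{id}$. Since $u\otimes\underline R=(u\otimes p)\otimes\underline Q$, axiom C2 shows that the two values above are equal. This proves Eq. (5).

Next, the factors of a product are its marginals. Indeed, constant maps send any $\underline Q\in\mathscr C$ on $\Omega'$, and also $u$, to the only capacity on a singleton. So by C2 and the mirror image of Eq. (5),

$$(\underline P\otimes\underline Q)(A\times\Omega')=(\underline P\otimes u)(A\times\{0,1\})=\underline P(A).$$

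Now let $\underline P_0,\underline P_1\in\mathscr C$ be defined on the same space. Put $\underline T=\underline P_0\otimes\underline P_1$ and $\sigma(y,\omega_0,\omega_1)=\omega_y$. By Eq. (5) and the statement about marginals, the image of $p\otimes\underline T$ under $\sigma$ is $p_0\underline P_0+p_1\underline P_1$. This mixture therefore belongs to $\mathscr C$. For any $\underline Q\in\mathscr C$, we find that

$$(p_0\underline P_0+p_1\underline P_1)\otimes\underline Q=(\sigma\times\mathrm{id})\bigl(p\otimes(\underline T\otimes\underline Q)\bigr)=p_0(\underline P_0\otimes\underline Q)+p_1(\underline P_1\otimes\underline Q).$$

The first equality uses C2 and C3. The second uses Eq. (5), and C2 for the two projections of $\underline T$.

Applying this to Eq. (2), we obtain for all $\underline P$ and $\underline Q$ in $\mathscr C$ that

$$\underline P\otimes\underline Q=(1+\nu)(\underline B_+\otimes\underline Q)-\nu(\underline B_-\otimes\underline Q).$$

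Expanding the second factor in the same way shows that $\otimes=\boxtimes$ on all of $\mathscr C$. So every Möbius power of a member $\underline P$ of $\mathscr C$ is a capacity. It is separable and has the marginals $\underline P$. By Theorem 5, $\underline P$ is a belief function. □

**Technical Remark 2.** Bloch and Fritz ([2, Theorem 3.1]) show that the usual product is the only operation from pairs of probabilities on finite sets to probabilities on their product that commutes with ordinary maps. In C1 it is therefore enough to require that $\mathscr C$ contains the probabilities and that a product of two of them is a probability. ♦

## 6 The limits of these results

The first example shows that no fixed number of copies suffices in Theorem 8, and that the resulting order $1/n$ in Theorem 5 is exact.

*Example 1.* Let $\Omega=\{1,2,3\}$ and $0<\varepsilon\le1/9$. Give Möbius mass $(1+\varepsilon)/6$ to each singleton and each pair, and mass $-\varepsilon$ to $\Omega$. We claim that for $n\le1/(9\varepsilon)$, the $n$-th Möbius power is a 2-monotone capacity.

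Let $\mu$ be its Möbius inverse. It suffices ([3]) to show that $\sum_{\{x,y\}\subseteq R\subseteq C}\mu(R)\ge0$ for all $C$ and all $x,y\in C$, possibly equal. Fix pairs $T_i\supseteq\{x_i,y_i\}$. If a rectangle $R$ in this sum has $s\geq1$ sides equal to $\Omega$, replace each of them by the corresponding $T_i$. We obtain a rectangle $R'$ in the same sum that has no such side, and $|\mu(R)|\le(6\varepsilon)^s\mu(R')$. Each $R'$ arises from at most $\binom ns$ such $R$. So the sum is at least $\sum_{R'}\mu(R')[2-(1+6\varepsilon)^n]$, which is non-negative because $6\varepsilon n\le2/3<\log2$.

The marginal has $\delta_3\ge\varepsilon$. By Theorem 5, its largest number of independent copies therefore lies between $\lfloor1/(9\varepsilon)\rfloor$ and $120/\varepsilon$. ♦

The dependence on $k$ in Theorem 5 is optimal up to a factor $10k^2$, already for $n=1$. On a set $\Omega$ with $k$ points, the capacity $C\mapsto\mathbf 1[|C|\ge j]$ has $m(\Omega)=(-1)^{k-j}\binom{k-1}{j-1}$, and for a suitable $j$ this is at most $-2^{k-1}/k$.

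Next, separability cannot be replaced by factorisation, even for 2-monotone models. We use the classical tensor product of linear matroids (see [1]).

*Example 2.* Let $v_1,v_2,v_3\in\mathbb R^2$ be pairwise linearly independent. For $C\subseteq\{1,2,3\}^n$, define

$$\underline Q_n(C)=1-2^{-n}\dim\operatorname{span}\{v_{x_1}\otimes\dots\otimes v_{x_n}\colon x\notin C\},$$

where $\otimes$ now denotes the tensor product of vectors. These capacities are consistent and permutation invariant. They are 2-monotone because rank is submodular.

Let $W(A)$ be the span of the $v_a$ with $a\in A$. A rectangle $A_1\times\dots\times A_n$ spans $\bigotimes_iW(A_i)$, and the quotient by the span of its complement is $\bigotimes_i(\mathbb R^2/W(A_i^c))$. So both the upper and the lower probabilities factorise on rectangles. Yet the marginal is $0$ on singletons and $1/2$ on pairs, so it gives Möbius mass $-1/2$ to $\{1,2,3\}$. ♦

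Finally, Theorem 6 determines lower probabilities, but without independence it need not determine lower previsions.

*Example 3.* Let $\Omega=\{1,2,3\}$. For a gamble $X$ on $\Omega^{\mathbb N}$, let $X_j$ be its infimum over $\{1,\dots,j\}^{\mathbb N}$. Then $\underline Q(X)=\min\{(X_1+X_3)/2,\,X_2\}$ is coherent and permutation invariant. On events it agrees with $X\mapsto(X_2+X_3)/2$, which is induced by a random rectangle, so it is separable. For $X=3-O_1$, however, $\underline Q(X)=1$, whereas the induced lower prevision is $1/2$. ♦

## 7 Conclusions

In [14], a multi-valued mapping is treated as information from which a subject's prices are inferred. We have shown that the inference can also run in the other direction. If his lower probabilities for an infinite stationary or exchangeable sequence are monotone and separable, then the multi-valued mapping and the precise probability behind them can be recovered from these prices. The same substitution principle, in its stronger form, gives random set independence a behavioural meaning, and it singles out the lower previsions induced by random sets as those that can be repeated without limit.

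This does not make complete monotonicity a requirement of rationality, since a subject may reject separability. It shows that he cannot keep separability for unlimited repetitions and give up complete monotonicity.

We leave two questions open. One is whether associativity can be dropped from Theorem 9. The other is whether that theorem has an analogue for lower previsions when the lower probabilities of a product are allowed to depend on more than the lower probabilities of its factors.

## References

[1] K. Bérczi, B. Gehér, A. Imolay, L. Lovász, B. Maga, and T. Schwarcz. Matroid products via submodular coupling. arXiv:2411.02197.

[2] V. Bloch and T. Fritz. Naturality characterizes product measures and relative product measures. arXiv:2609.15909, 2026.

[3] A. Chateauneuf and J.-Y. Jaffray. Some characterizations of lower probabilities and other monotone capacities through the use of Möbius inversion. *Mathematical Social Sciences*, 17:263–283, 1989.

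[4] I. Couso and S. Moral. Independence concepts in evidence theory. *International Journal of Approximate Reasoning*, 51:748–758, 2010.

[5] I. Couso, S. Moral, and P. Walley. Examples of independence for imprecise probabilities. In *Proceedings of ISIPTA '99*, Ghent, 1999.

[6] G. de Cooman, E. Miranda, and M. Zaffalon. Independent natural extension. *Artificial Intelligence*, 175:1911–1950, 2011.

[7] A. P. Dempster. Upper and lower probabilities induced by a multivalued mapping. *Annals of Mathematical Statistics*, 38:325–339, 1967.

[8] D. Denneberg. Totally monotone core and products of monotone measures. In *Proceedings of ISIPTA '99*, Ghent, 1999.

[9] L. G. Epstein and K. Seo. Exchangeable capacities, parameters and incomplete theories. *Journal of Economic Theory*, 157:879–917, 2015.

[10] P. Ghirardato. On independence for non-additive measures, with a Fubini theorem. *Journal of Economic Theory*, 73:261–291, 1997.

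[11] E. Hendon, H. J. Jacobsen, B. Sloth, and T. Tranæs. The product of capacities and belief functions. *Mathematical Social Sciences*, 32:95–108, 1996.

[12] J.-Y. Jaffray. Coherent bets under partially resolving uncertainty and belief functions. *Theory and Decision*, 26:99–105, 1989.

[13] T. Kerkvliet and R. Meester. A behavioral interpretation of belief functions. *Journal of Theoretical Probability*, 31:2112–2128, 2018.

[14] E. Miranda, G. de Cooman, and I. Couso. Lower previsions induced by multi-valued mappings. *Journal of Statistical Planning and Inference*, 133:173–197, 2005.

[15] P. M. Neumann. The structure of finitary permutation groups. *Archiv der Mathematik*, 27:3–17, 1976.

[16] G. Shafer. *A Mathematical Theory of Evidence*. Princeton University Press, Princeton, NJ, 1976.

[17] C. Sundberg and C. Wagner. Characterizations of monotone and 2-monotone capacities. *Journal of Theoretical Probability*, 5:159–167, 1992.

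[18] P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, London, 1991.

[19] N. Wilson. The assumptions behind Dempster's rule. In *Proceedings of the Ninth Conference on Uncertainty in Artificial Intelligence*, 1993. arXiv:1303.1518.
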